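# The Critical Hölder Exponent for Correction Maps of Subsmooth Generalized Constraint Equations in $L_p$ Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Metric subregularity allows every point near a solution to be moved into the solution set at a cost proportional to its residual. We study how regularly this correction can depend on the point. For a subsmooth and metrically subregular generalized constraint equation on $L_p$, $1<p<\infty$, it can be chosen locally Hölder of every order below $\min\{p/2,2/p\}$. In infinite dimensions no larger order can be guaranteed, even for linear equations. For $1<p\le2$ we construct a subsmooth inequality on $L_p[0,1]$ with a global error bound for which the critical order itself fails, although this order is available for subregular convex systems.

## 1. Introduction

Let $X,Y$ be real Banach spaces, $F:X\rightrightarrows Y$ a closed multifunction, $A\subseteq X$ a closed set, and $b\in Y$. Consider

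$$b\in F(x)\quad\text{subject to }x\in A,\tag{GCE}$$

with solution set $S$ and residual $\operatorname{res}(x):=d(b,F(x))+d(x,A)$. Metric subregularity at $a\in S$ with constant $\tau$ means that, for some $\delta>0$,

$$d(x,S)\le\tau\operatorname{res}(x)\quad\forall x\in B(a,\delta).\tag{1.1}$$

Building on Zheng and Ng [2, 3], He, Yang and Zhang [1] gave necessary conditions and, for subsmooth equations, sufficient conditions for (1.1) in terms of coderivatives and normal cones. Later developments can be found in [4, 5].

These results provide a nearby solution for each $x$ separately. Call $r:B(a,\rho)\to S$ a *correction map at $a$* with constant $\tau'$ if

$$\|r(x)-x\|\le\tau'\operatorname{res}(x)\quad\forall x\in B(a,\rho).\tag{1.2}$$

Such a map exists exactly when (GCE) is metrically subregular at $a$. It is a *local retraction*, that is, it fixes $S\cap B(a,\rho)$. We ask how far the conclusion of [1, Theorem 4.3] can be strengthened by requiring $r$ to be regular.

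Outside Hilbert spaces, Lipschitz retractions may fail to exist even for convex sets [6, 7]. Nearest point maps onto closed convex subsets of $L_p$ are Hölder on bounded sets, of order

$$\theta_p:=\min\{p/2,\,2/p\};$$

see [8] for subspaces and [9, Chapter 2] for background. For nonconvex sets, Michael's theorem on paraconvexity [10] gives continuous retractions without a modulus. Moduli were obtained in [11, 12] under conditions that make nearest points unique, which subsmoothness does not do.

We prove the following for $1<p<\infty$.

1. If (GCE) is subsmooth and metrically subregular at $a$ and $X=L_p(\mu)$, it has an $\alpha$-Hölder correction map for every $\alpha<\theta_p$. Its constant can be any $\tau'>\tau$ (Theorem 4.3, which covers a wider class of spaces).
2. If $p\ne2$, every infinite-dimensional $L_p(\mu)$ carries a subregular linear equation with no correction map of order greater than $\theta_p$ (Theorem 4.1).
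3. If $p\le2$, there is a subsmooth inequality on $L_p[0,1]$ with a global error bound and no correction map of order $\theta_p$ (Theorem 4.5).

We do not decide whether the order $\theta_p$ is always attained when $p>2$.

The number $\theta_p$ also governs the extension of Hölder maps from subsets of $L_p$ into $L_p$ [13–15]. Extension theorems do not keep the values in a nonconvex set, but we adapt Ball's duality method [13] to obtain the first result. Averaging and Euclidean sections, used in our lower bounds, are familiar from [6, 14, 16].

## 2. Preliminaries

We use the notation of [1]. Thus $\widehat N$, $N$ and $N_c$ are the Fréchet, limiting and Clarke normal cones, and

$$D_c^*F(x,y)(y^*):=\{x^*:(x^*,-y^*)\in N_c(\operatorname{Gr}(F),(x,y))\}.$$

In a reflexive space, limiting normals are weak sequential limits of Fréchet normals at nearby points, and $N_c$ is the closed convex hull of $N$. We write $\mathbb E$ for expectation. A random vector is *simple* if it takes finitely many values.

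The first lemma is the approximate projection theorem of Zheng and Ng; see [1, Lemma 2.1]. The second is [1, Theorem 4.1].

**Lemma 2.1.** *Let $S$ be a nonempty closed subset of an Asplund space, $x\notin S$ and $\beta\in(0,1)$. There are $u\in S$ and $u^*\in\widehat N(S,u)$ with $\|u^*\|=1$ and*
$$\beta\|x-u\|<\min\{d(x,S),\langle u^*,x-u\rangle\}.$$

**Lemma 2.2.** *If (GCE) is metrically subregular at $a$, there is $\tau>0$ such that, for all $u\in S$ near $a$,*
$$\widehat N(S,u)\cap B_{X^*}\subseteq\tau\big(D_c^*F(u,b)(B_{Y^*})+N_c(A,u)\cap B_{X^*}\big).\tag{2.1}$$

Let $1<s\le2\le q<\infty$. We call $X$ *$q$-convex* (respectively, *$s$-smooth*) if its modulus of convexity (respectively, smoothness) has power type $q$ (respectively, $s$). The space $L_p(\mu)$ has both properties with $s=\min\{p,2\}$ and $q=\max\{p,2\}$, and then $s/q=\theta_p$.

**Lemma 2.3.** *Let $X$ be $q$-convex and $s$-smooth. There are $c_0,T>0$ such that*
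$$\|\mathbb EZ\|^q+c_0\,\mathbb E\|Z-\mathbb EZ\|^q\le\mathbb E\|Z\|^q\tag{2.2}$$
*for every simple random vector $Z$ in $X$, and*
$$\mathbb E\|Z_k-Z_0\|^s\le Tk\,\mathbb E\|Z_1-Z_0\|^s\tag{2.3}$$
*for every stationary reversible Markov chain $(Z_k)$ on a finite subset of $X$.*

Inequality (2.2) follows by averaging the inequality $\|x+h\|^q\ge\|x\|^q+\langle x^*,h\rangle+c_0\|h\|^q$, $x^*\in\partial\|\cdot\|^q(x)$, of [17]. Inequality (2.3) is the Markov type theorem of [15].

We also need Kashin's theorem; see [18, Chapter 6].

**Lemma 2.4.** *For each $\delta\in(0,1)$ there is $\kappa\in(0,1]$ such that every $\mathbb R^m$ has a subspace of codimension at most $\delta m$ on which*
$$\kappa\Big(\frac1m\sum_i x_i^2\Big)^{1/2}\le\frac1m\sum_i|x_i|.$$

## 3. Subsmooth Generalized Constraint Equations

Subsmooth sets were introduced in [19]. The following version for equations is from [1].

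**Definition 3.1.** (GCE) is *subsmooth* at $a\in S$ if for each $\varepsilon>0$ there is $\delta>0$ such that, for all $u\in S\cap B(a,\delta)$,
$$\langle u^*,x-u\rangle-\langle v^*,y-b\rangle\le\varepsilon(\|x-u\|+\|y-b\|),\qquad\langle w^*,x'-u\rangle\le\varepsilon\|x'-u\|.$$
Here $x\in B(a,\delta)$, $y\in F(x)\cap B(b,\delta)$, $x'\in A\cap B(a,\delta)$, $v^*\in B_{Y^*}$, $u^*\in D_c^*F(u,b)(v^*)\cap B_{X^*}$ and $w^*\in N_c(A,u)\cap B_{X^*}$ are arbitrary.

We first show that averages of solutions are almost solutions.

**Proposition 3.2.** *Let $X$ be Asplund, and let (GCE) be subsmooth and metrically subregular at $a$. For each $\varepsilon\in(0,1)$ there is $\delta>0$ such that*
$$d(\mathbb EZ,S)\le\varepsilon\,\mathbb E\|Z-z\|\tag{3.1}$$
*for all $z\in X$ and all simple $Z$ with values in $S\cap B(a,\delta)$.*

*Proof.* Let $u\in S$ be near $a$ and let $u^*\in\widehat N(S,u)$ have norm one. Write $u^*=\tau(x_1^*+x_2^*)$ as in (2.1). Then $\|x_1^*\|\le(1+\tau)/\tau$. Apply Definition 3.1 to $\frac{\tau}{1+\tau}x_1^*$ and $x_2^*$, with $y=b$ and tolerance $\varepsilon/(8+16\tau)$. This gives $\delta>0$ such that
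$$\langle u^*,x-u\rangle\le\tfrac\varepsilon8\|x-u\|$$
for all $x,u\in S\cap B(a,3\delta)$ and all such $u^*$.

Suppose that $\bar z:=\mathbb EZ\notin S$. Take $u,u^*$ from Lemma 2.1 with $\beta=1/2$. Then $u\in B(a,3\delta)$, and
$$\tfrac12\|\bar z-u\|\le\mathbb E\langle u^*,Z-u\rangle\le\tfrac\varepsilon8\big(\mathbb E\|Z-\bar z\|+\|\bar z-u\|\big).$$
Hence $\|\bar z-u\|\le\frac\varepsilon2\mathbb E\|Z-\bar z\|\le\varepsilon\mathbb E\|Z-z\|$. □

The next two results turn an almost convex set into a subsmooth inequality. A *modulus* is a continuous nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$.

**Lemma 3.3.** *Let $\Sigma$ be a closed subset of a reflexive space and $\omega$ a modulus such that*
$$d((1-t)z+tz',\Sigma)\le t\|z-z'\|\,\omega(\|z-z'\|)\quad\forall z,z'\in\Sigma,\ t\in[0,1].\tag{3.2}$$
*Then $N_c(\Sigma,z)=\widehat N(\Sigma,z)$ for $z\in\Sigma$, and every $z^*$ in this cone satisfies*
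$$\langle z^*,z'-z\rangle\le\|z^*\|\,\|z'-z\|\,\omega(\|z'-z\|)\quad\forall z'\in\Sigma.\tag{3.3}$$

*Proof.* Let $z^*\in\widehat N(\Sigma,z)$ and $\Delta=\|z'-z\|$. Choose $z_t\in\Sigma$ within $t\Delta\omega(\Delta)+t^2$ of $z+t(z'-z)$. Then $\langle z^*,z_t-z\rangle\le o(t)$, and letting $t\downarrow0$ gives (3.3).

Weakly convergent sequences are bounded. Hence each limiting normal satisfies (3.3) with some constant in place of $\|z^*\|$, and so is a Fréchet normal. Since $\widehat N(\Sigma,z)$ is closed and convex, it equals $N_c(\Sigma,z)$. □

**Proposition 3.4.** *Let $X$ be uniformly smooth and let the nonempty closed set $S\subseteq X$ satisfy (3.2) with $\omega\le1/8$. There is a Lipschitz function $f$, vanishing on $S$, such that $d(\cdot,S)\le2f$ on $X$ and (GCE), with*
$$F(x)=[f(x),\infty),\qquad b=0,\qquad A=X,$$
*is subsmooth at every point of its solution set $S$.*

*Proof.* Put $\varphi(t)=\int_0^{2t}\omega$, so that $t\omega(t)\le\varphi(t)\le t/4$. Define
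$$f(x)=\sup\{\langle u^*,x-u\rangle-\varphi(\|x-u\|):u\in S,\ u^*\in\widehat N(S,u)\cap B_{X^*}\}.$$
By (3.3), $f=0$ on $S$. It is therefore finite and $5/4$-Lipschitz. Lemma 2.1 with $\beta=3/4$ gives $f\ge d(\cdot,S)/2$.

The function $\varphi'$ is bounded, uniformly continuous and zero at $0$. By uniform smoothness, the derivative of $\varphi(\|\cdot\|)$ is uniformly continuous on $X$, with some modulus $\omega_1$. Each function in the supremum, and hence $f$, satisfies
$$f((1-t)x+tx')\le(1-t)f(x)+tf(x')+2t\|x-x'\|\,\omega_1(\|x-x'\|).$$
So $\operatorname{Gr}(F)=\operatorname{epi}f$ satisfies (3.2) with modulus $2\omega_1$. Subsmoothness follows from (3.3). □

## 4. Main Results

We give first a necessary condition on the exponent, then sufficient conditions, and finally the example at the critical exponent.

### 4.1. A Necessary Condition for Hölder Corrections

**Theorem 4.1.** *Let $1<p<\infty$, $p\ne2$, and let $X=L_p(\mu)$ be infinite-dimensional. There is a closed subspace $V$ that admits no $\alpha$-Hölder local retraction at $0$ for any $\alpha>\theta_p$.*

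*Consequently, the quotient map $F:X\to X/V$, with $A=X$ and $b=0$, gives a subsmooth equation that satisfies (1.1) with $\tau=1$ and has no correction map at $0$ of such an order.*

*Proof.* Put $s=\min\{p,2\}$ and $q=\max\{p,2\}$. For $n=2,4,8,\dots$, let $W$ be the symmetric orthogonal Walsh matrix with entries $\pm n^{-1/2}$, and let
$$V_n=\{(x,Wx):x\in\mathbb R^n\}\subseteq\ell_p^{2n}.$$
Let $V$ be the $\ell_p$-sum of the $V_n$, placed in an isometric copy of $\ell_p$ in $X$.

There is an orthonormal basis $(v_i)$ of $\mathbb R^{2n}$ with
$$\|v_i\|_p=n^{1/p-1/s},\qquad|\langle v_i,z\rangle|\le n^{1/q-1/p}\|z\|_p\quad\forall z\in V_n.\tag{4.1}$$
For $p<2$ take the standard basis. Each half of $z$ is $W$ times the other, so Hölder's inequality applies. For $p>2$ take the vectors $(We_i,0)$ and $(0,We_i)$, whose inner products with $z\in V_n$ are coordinates of $z$.

Suppose that an $\alpha$-Hölder local retraction exists. We may assume $\alpha\le1$. Precede it by the radial retraction onto a closed ball of small radius $\rho$, restrict it to the $n$th block, and project onto that block. We obtain bounded maps $r_n:\ell_p^{2n}\to V_n$ with a common $\alpha$-Hölder constant and
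$$r_n(z)=\min\{1,\rho/\|z\|_p\}\,z\quad\forall z\in V_n.$$

Let $\xi$ and $\eta$ be independent standard Gaussian vectors in $V_n$ and $\mathbb R^{2n}$, respectively. For $\lambda,\delta>0$ put
$$Z_0=\lambda n^{-1/p}\xi,\qquad Z=\lambda n^{-1/p}(\xi+\delta\eta).$$
Constants below do not depend on $n$. Fix $\lambda$ so small that $\|Z_0\|_p\le\rho$ with probability at least $3/4$. For large $n$, also $\langle\xi,\xi\rangle\ge n/2$ with probability at least $3/4$. As $\langle r_n(Z_0),\xi\rangle\ge0$ always,
$$\mathbb E\langle r_n(Z_0),\xi\rangle\ge\tfrac\lambda4n^{1-1/p}.$$
By Hölder's inequality and independence,
$$\mathbb E|\langle r_n(Z)-r_n(Z_0),\xi\rangle|\le C\delta^\alpha n^{1-1/p}.$$
Fix $\delta$ with $C\delta^\alpha\le\lambda/8$.

Let $\Pi$ be the orthogonal projection onto $V_n$. The centered Gaussian vector $\delta\xi-\Pi\eta$ is uncorrelated with $Z$, hence independent of it. Since $r_n(Z)\in V_n$,
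$$\mathbb E\langle r_n(Z),\eta\rangle=\delta\,\mathbb E\langle r_n(Z),\xi\rangle\ge\tfrac{\lambda\delta}8n^{1-1/p}.\tag{4.2}$$

Now write $\eta=\sum\eta_iv_i$. The vector $Z_i=Z-\lambda\delta n^{-1/p}\eta_iv_i$ is independent of $\eta_i$. By (4.1),
$$\mathbb E\langle r_n(Z),\eta\rangle=\sum_{i=1}^{2n}\mathbb E\,\eta_i\langle r_n(Z)-r_n(Z_i),v_i\rangle\le C'n^{1-1/p}\,n^{1/q-\alpha/s}.$$
Comparison with (4.2) as $n\to\infty$ gives $\alpha\le s/q=\theta_p$.

The last assertion holds because $\operatorname{Gr}(F)$ is convex and $\|F(x)\|=d(x,V)$. □

### 4.2. Sufficient Conditions for Hölder Corrections

In this subsection $X$ is $q$-convex and $s$-smooth, and $\theta=s/q$. The next lemma replaces a map that is Hölder up to an additive error by a Hölder map whose values are local averages. Its proof follows Ball's method [13].

**Lemma 4.2.** *There is $C=C(X)\ge1$ with the following property. Let $U\subseteq X$, $\sigma:U\to[0,\infty)$, $L>0$, and let $g:U\to X$ satisfy*
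$$\|g(x)-g(x')\|\le\sigma(x)+\sigma(x')+L\|x-x'\|^\theta\quad\forall x,x'\in U.\tag{4.3}$$
*Then there is a $\theta$-Hölder map $f:U\to X$ with constant $CL$ such that $f(x)$ belongs to*
$$D(x):=\operatorname{cl}\{\mathbb EZ:\ Z\text{ simple with values in }g(U),\ \mathbb E\|Z-g(x)\|\le C\sigma(x)\}.$$

*Proof.* Each $D(x)$ is nonempty, closed, bounded and convex, hence weakly compact. The Hölder inequalities define weakly closed subsets of $\prod_xD(x)$. So we may assume $U=\{x_1,\dots,x_n\}$.

Write $g_i=g(x_i)$, $\sigma_i=\sigma(x_i)$ and $d_{ij}=\|x_i-x_j\|$. It suffices to find a stochastic matrix $R$ such that, with $f_i=\sum_jR_{ij}g_j$,
$$\|f_i-f_j\|^q\le C^qL^qd_{ij}^s,\qquad\sum_jR_{ij}\|g_j-g_i\|^q\le C^q\sigma_i^q.$$
These constraints are convex and continuous in $R$. By the minimax theorem it is enough, given positive weights $w_{ij}=w_{ji}$ and $\pi_i$ with $\sum\pi_i=1$, to find $R$ with
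$$\sum_{i,j}w_{ij}\|f_i-f_j\|^q+Q\le C^q\Big(L^q\sum_{i,j}w_{ij}d_{ij}^s+\sum_i\pi_i\sigma_i^q\Big),\tag{4.4}$$
where $Q=\sum_{i,j}\pi_iR_{ij}\|g_j-g_i\|^q$.

For large $M$, the entries $P_{ij}=w_{ij}/(M\pi_i)$, $i\ne j$, extend to a stochastic matrix $P$ that is reversible with respect to $\pi$. Take
$$R=((M+1)I-MP)^{-1}=\frac1{M+1}\sum_{k\ge0}\Big(\frac M{M+1}\Big)^kP^k.$$
The geometric weights have mean $M$, so (2.3) gives $\sum\pi_iR_{ij}d_{ij}^s\le T\sum w_{ij}d_{ij}^s$. By (4.3),
$$Q\le3^{q-1}\Big(2\sum_i\pi_i\sigma_i^q+TL^q\sum_{i,j}w_{ij}d_{ij}^s\Big).\tag{4.5}$$

Next, $(M+1)f_i=g_i+M\sum_jP_{ij}f_j$. Fix $l$, and put
$$\phi_i=\|f_i-g_l\|^q,\qquad\psi_i=M\sum_jP_{ij}\|f_i-f_j\|^q.$$
Applying (2.2) to this representation of $f_i-g_l$ as an average gives
$$\big(((M+1)I-MP)\phi\big)_i+c_0\psi_i\le\|g_i-g_l\|^q.$$
Multiply by $R_{li}$, sum over $i$, and discard the term $\phi_l\ge0$. Then multiply by $\pi_l$ and sum over $l$. Since $\pi R=\pi$, the result is
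$$c_0\sum_{i,j}w_{ij}\|f_i-f_j\|^q\le Q.$$
Together with (4.5), this proves (4.4) with $C^q=3^{q-1}(1+c_0^{-1})\max\{2,T\}$. □

**Theorem 4.3.** *Let $X$ be $q$-convex and $s$-smooth, and let $Y$ be any Banach space. Suppose that (GCE) is subsmooth at $a$ and satisfies (1.1). Then, for every $\alpha\in(0,s/q)$ and $\tau'>\tau$, it has an $\alpha$-Hölder correction map at $a$ with constant $\tau'$. If $S$ is convex, one may also take $\alpha=s/q$.*

*Proof.* Let $C$ be as in Lemma 4.2. Choose $\eta>0$ with
$$(2C+3)\eta\le\min\{1,\tau'/\tau-1\}.$$
By uniform convexity there is $\nu\in(0,\eta]$ such that
$$\|v\|,\|v'\|\le1+2\nu,\quad\|\tfrac12(v+v')\|\ge1-2\nu\quad\Longrightarrow\quad\|v-v'\|\le\eta.\tag{4.6}$$
Choose $\lambda\in(0,1/2]$ with $C\lambda^{\theta/\alpha-1}\le1$. Put $\varepsilon=\min\{\nu,\lambda/(2C)\}$ and take $\delta$ from Proposition 3.2. Let $U=B(a,\rho)$, where $\rho\le\min\{\delta/3,1/2\}$ and (1.1) holds on $U$. Write $d(x)=d(x,S)$ and
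$$\sigma_k(x)=\eta\lambda^kd(x),\qquad L_k=(1+4/\nu)C^k.$$
We construct maps $g_k:U\to S\cap B(a,\delta)$ that satisfy (4.3) with $\sigma_k$ and $L_k$.

Choose $g_0(x)\in S$ with $\|g_0(x)-x\|\le(1+\nu)d(x)$. Let $x\ne x'$ and $d:=d(x)\ge d(x')$. If $\|x-x'\|>\nu d$, then
$$\|g_0(x)-g_0(x')\|\le\|x-x'\|+4d\le L_0\|x-x'\|^\theta.$$
Otherwise both $g_0(x)$ and $g_0(x')$ lie within $(1+2\nu)d$ of $x$. By (3.1), their midpoint lies within $2\nu d$ of $S$, so its distance from $x$ is at least $(1-2\nu)d$. By (4.6), $\|g_0(x)-g_0(x')\|\le\eta d$. Thus $g_0$ has the required property.

Given $g_k$, take $f_k$ from Lemma 4.2. The definition of $D(x)$ and (3.1) give
$$\|f_k(x)-g_k(x)\|\le C\sigma_k(x),\qquad d(f_k(x),S)\le\varepsilon C\sigma_k(x)\le\tfrac12\sigma_{k+1}(x).$$
Choose $g_{k+1}(x)\in S$ within $\sigma_{k+1}(x)$ of $f_k(x)$. Then (4.3) holds with $\sigma_{k+1}$ and $L_{k+1}$. Moreover, $\|g_{k+1}(x)-g_k(x)\|\le(C+1)\sigma_k(x)$, whence
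$$\|g_{k+1}(x)-x\|\le(1+(2C+3)\eta)\,d(x)\le2d(x).\tag{4.7}$$
So the values remain in $B(a,\delta)$, and the induction continues.

The maps $g_k$ converge uniformly to a map $r:U\to S$, which satisfies (1.2) by (4.7). For $t=\|x-x'\|\in(0,1]$ and every $k$,
$$\|r(x)-r(x')\|\le(4C+6)\lambda^k+L_0C^kt^\theta.$$
Take $k$ with $\lambda^{k+1}<t^\alpha\le\lambda^k$. Then $C^kt^{\theta-\alpha}\le(C\lambda^{\theta/\alpha-1})^k\le1$, so the right side is at most $((4C+6)/\lambda+L_0)t^\alpha$.

If $S$ is convex, $f_0$ already takes its values in $S$ and is a $\theta$-Hölder correction map. □

### 4.3. Failure at the Critical Exponent

From now on $\mathbb R^m$ carries the normalized inner product $\langle x,x'\rangle=\frac1m\sum x_ix_i'$, with norm $|\cdot|$, and the normalized norms $\|x\|_p=(\frac1m\sum|x_i|^p)^{1/p}$. The cube $\Omega_m=\{-1,1\}^m$ carries the uniform probability.

We need a multifunction that can be followed at bounded speed along segments but not along a random walk. It is built from the kinematics of a vehicle pulling a chain of trailers [20]. The guiding idea, that rectifiable curves are nearly straight at most scales, comes from Jones [21].

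**Lemma 4.4.** *For each $H\ge1$ there are $m\in\mathbb N$, $\Lambda>0$ and a multifunction $K:\mathbb R^m\rightrightarrows\ell_2$ with nonempty closed bounded convex values and $0\in K(0)$, such that:*

(a) *$K(x)\subseteq K(x')+|x-x'|B_{\ell_2}$ for all $x,x'$.*

(b) *For all $x,x'$ and $t\in[0,1]$,*
$$(1-t)K(x)+tK(x')\subseteq K((1-t)x+tx')+t\min\{2|x-x'|,\Lambda|x-x'|^2\}B_{\ell_2}.$$

(c) *No maps $x:\Omega_m\to\mathbb R^m$ and $y:\Omega_m\to\ell_2$ with $y(\zeta)\in K(x(\zeta))$ satisfy both $\mathbb E\langle x(\zeta),\zeta\rangle\ge1/H$ and*
$$|x(\zeta)-x(\zeta')|^2+\|y(\zeta)-y(\zeta')\|^2\le H|\zeta-\zeta'|^2\quad\forall\zeta,\zeta'.\tag{4.8}$$

*Proof.* Properties (a)–(c) are unaffected by adding a fixed vector to $K$, so we may ignore the condition $0\in K(0)$. Let $N\ge16$ be large in terms of $H$, and put
$$\beta=N^{-1/2},\qquad l_k=\beta^{2k-1},\qquad w_k=\beta^{2k}\quad(1\le k\le N).$$
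Fix $m\ge w_N^{-2}$.

*Step 1: one scale.* Let $\xi$ be a centered Gaussian vector with $\mathbb E\langle\xi,z\rangle^2=|z|^2$. Let $\mathcal H$ be the complex $L_2$ space of its law, regarded as a real Hilbert space. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. For $z\in\mathbb R^m$ and $|u|=1$ define the following elements of $\mathcal H$:
$$e_z=\exp(i\langle\xi,z\rangle),\qquad\Psi(z,u)=\beta^{-1/2}\chi(\langle\xi,u\rangle/\beta)\,e_z.$$

Write $z^\perp=z-\langle z,u\rangle u$. The variable $\gamma=\langle\xi,u\rangle$ is independent of $\xi^\perp$, and $\mathbb P(|\gamma|\le\beta)\le\beta$. Differentiation therefore gives, for $\dot u\perp u$,
$$\|D\Psi(z,u)(\dot z,\dot u)\|\le C_0\big(\beta|\dot z|+|\dot z^\perp|+|\dot u|/\beta\big),\tag{4.9}$$
with an absolute constant $C_0$. Independence also gives
$$\langle\Psi(z,u),e_{z'}\rangle=\beta^{-1/2}\,\mathbb E\big[\chi(\gamma/\beta)\cos(\gamma\langle z-z',u\rangle)\big]\,e^{-|(z-z')^\perp|^2/2}.$$
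Put $\vartheta=\beta^{-1/2}\mathbb E\chi(\gamma/\beta)\ge\sqrt\beta/3$. Then
$$\langle\Psi(z,u),e_{z'}\rangle\le\vartheta\,e^{-|(z-z')^\perp|^2/2},\tag{4.10}$$
$$\langle\Psi(z,u),e_{z'}\rangle\ge\vartheta\,(1-|z-z'|^2/2)\quad\text{if }|z-z'|\le1.\tag{4.11}$$

*Step 2: the multifunction.* For a tuple $\mathbf u=(u_1,\dots,u_N)$ of unit vectors put
$$z_k=x-\sum_{i>k}l_iu_i,\qquad G(x,\mathbf u)=\frac1{3C_0}\big(w_k\Psi(z_k/w_k,u_k)\big)_{k\le N}\in\mathcal H^N\cong\ell_2.$$
Note that $|z_k-x|\le2\beta w_k$. Let $x$ move with constant velocity $v$, and let $\mathbf u$ evolve by
$$v_N=v,\qquad v_{k-1}=\langle v_k,u_k\rangle u_k,\qquad l_k\dot u_k=v_k-v_{k-1}.$$
This is a smooth differential equation on a product of spheres, so its solutions exist for all time. We have $\dot z_k=v_k$, and Pythagoras' theorem gives $\sum_k|v_k-v_{k-1}|^2\le|v|^2$.

By (4.9) and $w_k=\beta l_k$, the $k$th component of $G$ has speed at most $(\beta|v|+2|v_k-v_{k-1}|)/3$. Since $N\beta^2=1$, the speed of $G$ is at most $|v|$. Consequently
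$$h_0(x,y^*)=\max_{\mathbf u}\langle y^*,G(x,\mathbf u)\rangle$$
is $\|y^*\|$-Lipschitz in $x$. It is also continuous and sublinear in $y^*$.

Convolve $h_0$ in $x$ with a smooth probability density supported in $\{|x|\le\beta w_N\}$. The resulting function $h$ has the same properties, and $\nabla_xh(\cdot,y^*)$ is $\Lambda\|y^*\|$-Lipschitz for some $\Lambda$. Let $K(x)$ be the closed convex set with support function $h(x,\cdot)$. Comparing support functions gives (a) and (b). It also shows that the components of each $y\in K(x)$ satisfy
$$y_k\in\frac{w_k}{3C_0}\,\overline{\operatorname{co}}\,\{\Psi(z/w_k,u):|z-x|\le3\beta w_k,\ |u|=1\}.\tag{4.12}$$

*Step 3: transversal motion.* Suppose that maps as in (c) exist. Fix $k$ and put $t=w_k^2$, so that $1/m\le t\le N^{-2}$. Obtain $\zeta'$ from $\zeta$ by changing each sign independently with probability $t$. Write $x=x(\zeta)$ and $x'=x(\zeta')$, and let $\mathbb E'$ denote expectation given $\zeta$. For each $\zeta$, choose a unit vector $u=u(\zeta)$ that maximizes
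$$\mathbb E'\exp\big(-|(x'-x)^\perp|^2/(2t)\big),$$
and denote the maximum by $\Phi(\zeta)$.

The pair $(\zeta,\zeta')$ is exchangeable and $\mathbb E'\zeta'=(1-2t)\zeta$. Hence
$$\mathbb E\langle x'-x,\zeta'-\zeta\rangle=4t\,\mathbb E\langle x,\zeta\rangle\ge4t/H.$$
Direct computation gives
$$\mathbb E|\zeta'-\zeta|^2=4t,\qquad\mathbb E|\zeta'-\zeta|^4\le32t^2,\qquad\mathbb E'\langle\zeta'-\zeta,u\rangle^2\le4t^2+4t/m\le8t^2.$$
By (4.8) and the Cauchy–Schwarz inequality, for large $N$,
$$\big|\mathbb E\langle x'-x,u\rangle\langle\zeta'-\zeta,u\rangle\big|\le t\sqrt{32Ht}\le2t/H.$$
Thus $\mathbb E\langle(x'-x)^\perp,\zeta'-\zeta\rangle\ge2t/H$. It follows that $\Theta=|(x'-x)^\perp|^2/t$ satisfies $\mathbb E\Theta\ge H^{-2}$, while (4.8) gives $\mathbb E\Theta^2\le32H^2$. By the Paley–Zygmund inequality,
$$1-\mathbb E\Phi=\mathbb E(1-e^{-\Theta/2})\ge c_1,\tag{4.13}$$
where $c_1>0$ depends only on $H$.

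*Step 4: summing over the scales.* The function $\sigma\mapsto e^{-\sigma^2/2}$ is $1$-Lipschitz. So (4.10)–(4.12) give
$$\langle y_k(\zeta),\mathbb E'e_{x'/w_k}\rangle\le\frac{w_k\vartheta}{3C_0}(\Phi(\zeta)+3\beta),\qquad\langle y_k(\zeta'),e_{x'/w_k}\rangle\ge\frac{w_k\vartheta}{3C_0}(1-2\beta).$$
Take $N$ so large that $5\beta\le c_1/2$. Subtract, take expectations, and use (4.13) and $\|e_z\|=1$. This yields
$$\mathbb E\|y_k(\zeta')-y_k(\zeta)\|^2\ge c_2\beta t,\tag{4.14}$$
where $c_2>0$ depends only on $H$.

Let $\zeta^i$ be $\zeta$ with its $i$th sign changed. In terms of Walsh coefficients, the left side of (4.14) equals
$$2\sum_I\big(1-(1-2t)^{|I|}\big)\|\widehat y_k(I)\|^2\le4t\sum_I|I|\,\|\widehat y_k(I)\|^2=t\sum_{i=1}^m\mathbb E\|y_k(\zeta^i)-y_k(\zeta)\|^2.$$
Divide by $t$ and sum over $k$. Since $|\zeta^i-\zeta|^2=4/m$, (4.8) gives
$$c_2\sqrt N\le\sum_{i=1}^m\mathbb E\|y(\zeta^i)-y(\zeta)\|^2\le4H.$$
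This is false for large $N$, which proves (c). □

**Theorem 4.5.** *Let $1<p\le2$. There is a Lipschitz function $f\ge0$ on $L_p[0,1]$ with $f(0)=0$ such that the inequality $f(x)\le0$, with solution set $S$, has the following properties.*

(i) *As an instance of (GCE), it is subsmooth at every solution.*

(ii) *$d(x,S)\le2f(x)$ for all $x$.*

(iii) *There is no $(p/2)$-Hölder local retraction onto $S$ at $0$, and hence no such correction map.*

*Proof.* For $j\ge16$, let $\kappa_j$ be the constant of Lemma 2.4 for $\delta=j^{-2}$. Put $\varepsilon_j=\kappa_j/j$ and $H_j=j/\varepsilon_j^2$. Take $m_j,\Lambda_j,K_j$ from Lemma 4.4 with $H=H_j$. Choose a subspace $V_j\subseteq\mathbb R^{m_j}$ of codimension at most $m_j/j^2$ on which $\kappa_j|x|\le\|x\|_1\le\|x\|_p$. Define
$$X_j=(\mathbb R^{m_j},\|\cdot\|_p)\oplus_p\ell_2,\qquad S_j=\{(x,y):x\in V_j,\ y\in\varepsilon_jK_j(x)\}.$$
The $\ell_p$-sum of the $X_j$ embeds isometrically in $L_p[0,1]$, by means of Gaussian variables and disjoint supports. Let $S$ consist of those elements of this sum whose $j$th block lies in $S_j$ for every $j$. It is closed and contains $0$.

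Applying Lemma 4.4(b) in each block shows that $S$ satisfies (3.2) with
$$\omega(t)=\sup_{j\ge16}\min\{2/j,\ \varepsilon_j\Lambda_j\kappa_j^{-2}t\}\le1/8.$$
The finite suprema converge uniformly, so $\omega$ is a modulus. Proposition 3.4 provides $f$ with properties (i) and (ii).

Suppose that $r:B(0,\rho)\to S$ is a local retraction with $(p/2)$-Hölder constant $L$. Put $\lambda=\rho/3$ and fix a large $j$. For $\zeta\in\Omega_{m_j}$, let $z(\zeta)$ have $j$th block $(\lambda\zeta,0)$ and all other blocks zero. Write the $j$th block of $r(z(\zeta))$ as $(x(\zeta),\varepsilon_jy(\zeta))$. Then $x(\zeta)\in V_j$ and $y(\zeta)\in K_j(x(\zeta))$.

Since $\|\zeta-\zeta'\|_p^p\le|\zeta-\zeta'|^2$ and $\varepsilon_j\le\kappa_j$,
$$|x(\zeta)-x(\zeta')|^2+\|y(\zeta)-y(\zeta')\|^2\le2L^2\lambda^p\varepsilon_j^{-2}|\zeta-\zeta'|^2.$$
So (4.8) holds with $H_j$ once $j\ge2L^2\lambda^p$.

Let $\Pi$ be the orthogonal projection onto $V_j$. Then $\mathbb E|\zeta-\Pi\zeta|^2\le j^{-2}$. By Lemma 4.4(a), $\varepsilon_jK_j(\lambda\Pi\zeta)$ contains a vector of norm at most $\lambda/j$. Since $\|\cdot\|_p\le|\cdot|$, some point of $S\cap B(0,\rho)$ lies within
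$$\Delta(\zeta)=\lambda|\zeta-\Pi\zeta|+\lambda/j$$
of $z(\zeta)$, and $\mathbb E\Delta\le2\lambda/j$. That point is fixed by $r$. Therefore $\|x(\zeta)-\lambda\zeta\|_1\le\Delta+L\Delta^{p/2}$, and
$$\mathbb E\langle x(\zeta),\zeta\rangle\ge\lambda-2\lambda/j-L(2\lambda/j)^{p/2}\ge1/H_j$$
for large $j$. This contradicts Lemma 4.4(c). □

**Remark 4.6.** The solution sets in Theorems 4.1 and 4.5 satisfy $N_c=\widehat N$, by convexity and by Lemma 3.3, respectively. By Lemma 2.2, both examples therefore satisfy all the hypotheses of [1, Theorem 4.3].

Combining Theorems 4.1, 4.3 and 4.5 gives the following.

**Corollary 4.7.** *Let $1<p<\infty$ and $0<\alpha\le1$. Consider the assertion that every equation (GCE) on $L_p[0,1]$ that is subsmooth and metrically subregular at a solution has an $\alpha$-Hölder correction map there.*

(i) *For $p\le2$, it holds if and only if $\alpha<p/2$.*

(ii) *For $p>2$, it holds if $\alpha<2/p$ and fails if $\alpha>2/p$.*

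(iii) *When restricted to equations with $A$ and $\operatorname{Gr}(F)$ convex, it holds if and only if $\alpha\le\theta_p$.*

## References

[1] Q. He, J. Yang, and B. Zhang, "Metric subregularity for subsmooth generalized constraint equations in Banach spaces," *Journal of Applied Mathematics*, Article ID 185249, 2012.

[2] X. Y. Zheng and K. F. Ng, "Metric subregularity and constraint qualifications for convex generalized equations in Banach spaces," *SIAM Journal on Optimization*, vol. 18, pp. 437–460, 2007.

[3] X. Y. Zheng and K. F. Ng, "Calmness for L-subsmooth multifunctions in Banach spaces," *SIAM Journal on Optimization*, vol. 19, pp. 1648–1673, 2008.

[4] L. Huang, Q. He, and Z. Wei, "BCQ and strong BCQ for nonconvex generalized equations with applications to metric subregularity," arXiv:1502.06317.

[5] Z. Wei, M. Théra, and J.-C. Yao, "Metric subregularity of multifunctions and applications to characterizations of Asplund spaces," arXiv:2509.11004.

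[6] J. Lindenstrauss, "On nonlinear projections in Banach spaces," *Michigan Mathematical Journal*, vol. 11, pp. 263–287, 1964.

[7] P. Hájek and R. Medina, "Compact retractions and Schauder decompositions in Banach spaces," arXiv:2106.00331.

[8] B. O. Björnestål, "Local Lipschitz continuity of the metric projection operator," *Banach Center Publications*, vol. 4, pp. 43–53, 1979.

[9] Y. Benyamini and J. Lindenstrauss, *Geometric Nonlinear Functional Analysis*, vol. 1, American Mathematical Society, 2000.

[10] E. Michael, "Paraconvex sets," *Mathematica Scandinavica*, vol. 7, pp. 372–376, 1959.

[11] F. Bernard, L. Thibault, and N. Zlateva, "Characterizations of prox-regular sets in uniformly convex Banach spaces," *Journal of Convex Analysis*, vol. 13, pp. 525–559, 2006.

[12] M. V. Balashov and D. Repovš, "Weakly convex sets and modulus of nonconvexity," arXiv:1007.0162.

[13] K. Ball, "Markov chains, Riesz transforms and Lipschitz maps," *Geometric and Functional Analysis*, vol. 2, pp. 137–172, 1992.

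[14] A. Naor, "A phase transition phenomenon between the isometric and isomorphic extension problems for Hölder functions between $L_p$ spaces," *Mathematika*, vol. 48, pp. 253–271, 2001.

[15] A. Naor, Y. Peres, O. Schramm, and S. Sheffield, "Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces," *Duke Mathematical Journal*, vol. 134, pp. 165–197, 2006.

[16] W. B. Johnson and J. Lindenstrauss, "Extensions of Lipschitz mappings into a Hilbert space," *Contemporary Mathematics*, vol. 26, pp. 189–206, 1984.

[17] H.-K. Xu, "Inequalities in Banach spaces with applications," *Nonlinear Analysis*, vol. 16, pp. 1127–1138, 1991.

[18] G. Pisier, *The Volume of Convex Bodies and Banach Space Geometry*, Cambridge University Press, 1989.

[19] D. Aussel, A. Daniilidis, and L. Thibault, "Subsmooth sets: functional characterizations and related concepts," *Transactions of the American Mathematical Society*, vol. 357, pp. 1275–1301, 2005.

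[20] J.-P. Laumond, "Controllability of a multibody mobile robot," *IEEE Transactions on Robotics and Automation*, vol. 9, pp. 755–763, 1993.

[21] P. W. Jones, "Rectifiable sets and the traveling salesman problem," *Inventiones Mathematicae*, vol. 102, pp. 1–15, 1990.
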